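# A Short Proof of the Chi-Square Limit of Empirical Likelihood for the AUC under Ranked Set Sampling

Claude

*Autonomous unpublished manuscript*

**Summary.** Moon, Wang and Lim showed that a scaled empirical likelihood ratio for the area under the ROC curve has a chi-square limit under balanced ranked set sampling. This note gives a short proof from elementary inequalities and the classical limit theorems. The likelihood ratio is placed between two explicit bounds, so no Lagrange multiplier is analyzed, and no exact moments of the Mann-Whitney statistic or its variance estimator are computed. The two sample sizes may grow at unrelated rates. The argument also covers unbalanced samples, where the scale factor originally proposed needs a correction.

## 1 Introduction

The accuracy of a continuous diagnostic marker is commonly summarized by the area under its receiver operating characteristic curve (AUC). Suppose the marker is $X\sim F$ for a non-diseased subject and $Y\sim G$ for an independent diseased subject. Bamber [1] identifies the AUC with $\delta_0=P(X\le Y)=\int F\,dG$.

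Qin and Zhou [2] construct confidence intervals for $\delta_0$ from the empirical likelihood (EL) of Owen [3]. Moon, Wang and Lim [4] carry this construction over to ranked set sampling (RSS), the design of McIntyre [5]. Their main theorem says that, for balanced RSS, a scaled log-likelihood ratio converges to $\chi^2_1$. Their proof computes the exact variance of the Mann-Whitney (MW) statistic, the expectations of two variance components, and a bound on the resulting bias. It then bounds and linearizes a Lagrange multiplier, following Owen.

Two general results are close to the second half of that proof. First, Hjort, McKeague and Van Keilegom [6] treat EL with plug-in estimates by comparing the maximum of the dual objective with that of a quadratic. They assume that the constraints can be met with probability tending to one. Second, Peng and Schick [7, Lemma 5.2] remove this assumption and obtain a deterministic quadratic approximation in any dimension. They use a convex hull lemma, a bound on the multiplier, and a bound on its linearization error. With either result, the MW statistic and its variance estimator still have to be analyzed.

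This note simplifies both halves. For the likelihood, Lemma A1 is a scalar inequality of Peng and Schick's type, proved without any of their three steps. One bound is the arithmetic-geometric mean inequality, the standard form of weak duality for EL (see, for example, Gao et al. [8, Lemma A.9]). The other comes from inserting Owen's Euclidean likelihood weights [9]. The two bounds agree to second order. For the MW statistic, Lemma A2 uses the classical decomposition of Chernoff and Savage [10] and, like Brunner and Munzel [11], compares estimated placement values with true ones. The Glivenko-Cantelli theorem then controls both the remainder and the variance estimator.

Section 2 states the theorems, Section 3 examines two cases that show their limits, and Section 4 compares the proofs. Appendix A contains the complete argument.

## 2 Methods

### 2.1 Ranked Set Sampling

Throughout, $F$ and $G$ are continuous. To obtain $Y_{[r]s}$, one draws $n$ independent diseased units, ranks them by a possibly imperfect judgment, and measures the unit of rank $r$. This is repeated with fresh sets for $s=1,\dots,l_r$ and $r=1,\dots,n$. The observations $X_{[i]j}$, for $j=1,\dots,k_i$ and $i=1,\dots,m$, are obtained likewise from non-diseased units.

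All observations are therefore independent, with $X_{[i]j}\sim F_{[i]}$ and $Y_{[r]s}\sim G_{[r]}$. The rankings are *consistent* if

$$
F=\frac1m\sum_{i=1}^m F_{[i]},\qquad G=\frac1n\sum_{r=1}^n G_{[r]}. \tag{1}
$$

Every stratum has at least two observations. The design is balanced (BRSS) if all $k_i=k$ and all $l_r=l$, and unbalanced (URSS) otherwise.

Let $\hat F$ put mass $1/(mk_i)$ on each $X_{[i]j}$, and let $\hat G$ put mass $1/(nl_r)$ on each $Y_{[r]s}$. Ties have probability zero, so the MW statistic is $\hat\delta=\int\hat F\,d\hat G$. Set

$$
\sigma_i^2=\operatorname{Var}G(X_{[i]1}),\qquad \tau_r^2=\operatorname{Var}F(Y_{[r]1}).
$$

Let $\hat\sigma_i^2$ be the sample variance of $\{\hat G(X_{[i]j})\}_j$, with divisor $k_i-1$. Let $\hat\tau_r^2$ be that of $\{\hat F(Y_{[r]s})\}_s$, with divisor $l_r-1$. These are within-stratum versions of the variance components of DeLong et al. [12]. Define

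$$
v=\sum_{i=1}^m\frac{\sigma_i^2}{m^2k_i}+\sum_{r=1}^n\frac{\tau_r^2}{n^2l_r},
\qquad
\hat v=\sum_{i=1}^m\frac{\hat\sigma_i^2}{m^2k_i}+\sum_{r=1}^n\frac{\hat\tau_r^2}{n^2l_r}.
$$

The following nondegeneracy condition is tacit in [4]:

$$
\operatorname{Var}F(Y)>0. \tag{2}
$$

Stating it loses nothing, because no chi-square limit is possible without it (Section 3.1).

Condition (2) implies that every $\tau_r$ is positive. Indeed, choose $c$ with $0<P\{F(Y)\le c\}<1$. With positive probability all $n$ units of a set satisfy $F(Y)\le c$, and with positive probability none does. Hence $F(Y_{[r]1})$ is not constant, however the set is ranked.

### 2.2 Empirical Likelihood for AUC with Balanced RSS

For $z=(z_1,\dots,z_N)\in\mathbb R^N$, define

$$
\ell(z)=-2\log\sup\Big\{\prod_{a=1}^N Np_a:\ p_a\ge0,\ \sum_a p_a=1,\ \sum_a p_az_a=0\Big\}, \tag{3}
$$

with $\ell(z)=\infty$ if no strictly positive $p$ is feasible. The empirical log-likelihood ratio for the AUC at $\delta_0$ is $\ell(z)$ with

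$$
z_{rs}=\frac{\hat F(Y_{[r]s})-\delta_0}{nl_r}. \tag{4}
$$

For BRSS, denote it by $\ell_{BRSS}(\delta_0)$. The common factor $1/(nl)$ does not affect (3), so this is the statistic that [4] writes in Lagrange multiplier form. In the present notation, the scale factor of [4] is

$$
r_{BRSS}(\delta_0)=\frac{mk}{mk+nl}\,\frac{q}{S^2},
\qquad
S^2=\frac{nl\,S_{10}^2+mk\,S_{01}^2}{mk+nl},
$$

where

$$
q=\int(\hat F-\delta_0)^2\,d\hat G,\qquad
S_{10}^2=\frac1m\sum_{i=1}^m\hat\sigma_i^2,\qquad
S_{01}^2=\frac1n\sum_{r=1}^n\hat\tau_r^2 .
$$

**Theorem 1** (Moon, Wang and Lim [4, Theorem 1]). *Consider BRSS with fixed set sizes $m$ and $n$, under (1) and (2). If $k\to\infty$ and $l\to\infty$, at any relative rate, then*

$$
r_{BRSS}(\delta_0)\,\ell_{BRSS}(\delta_0)\xrightarrow{d}\chi^2_1 .
$$

Here and below, ratios may be defined arbitrarily when a denominator vanishes. The proof in Appendix A shows that this has probability tending to zero.

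### 2.3 Empirical Likelihood for AUC with Unbalanced RSS

For general stratum sizes, let $\ell_{URSS}(\delta_0)$ be given by (3) and (4). Its multiplier form $2\sum_{r,s}\log(1+\lambda z_{rs})$ is the statistic in Theorem 2 of [4]. (The profile likelihood displayed there has a different normalizing constraint, but the weights and log-ratio stated there are those of (3).)

With $n_x=\sum_i k_i$ and $n_y=\sum_r l_r$, the scale factor proposed in [4] is

$$
r_{URSS}(\delta_0)=\frac{q/n_y}{S_{10}^2/n_x+S_{01}^2/n_y}. \tag{5}
$$

Section 3.2 shows that (5) does not always give a $\chi^2_1$ limit. The following factor does, and it equals $r_{BRSS}(\delta_0)$ for a balanced design.

**Theorem 2.** *Let $m$ and $n$ be fixed, and assume (1) and (2). If $\min_i k_i\to\infty$ and $\min_r l_r\to\infty$, then*

$$
\tilde r(\delta_0)\,\ell_{URSS}(\delta_0)\xrightarrow{d}\chi^2_1,
\qquad\text{where}\qquad
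\tilde r(\delta_0)=\frac{1}{\hat v}\sum_{r,s}z_{rs}^2 .
$$

## 3 Case Studies

### 3.1 Degenerate Placement Values

Suppose that (2) fails, as happens when $\delta_0$ is $0$ or $1$. Almost surely, all diseased observations then lie in one level set of $F$. This set is an interval of $F$-probability zero, so it almost surely contains no non-diseased observation.

All the values $\hat F(Y_{[r]s})$ therefore coincide, and the $z_{rs}$ are all zero, all positive, or all negative. Thus $\ell(z)$ takes only the values $0$ and $\infty$, and no rescaling gives a chi-square limit. Condition (2) is necessary for both theorems.

### 3.2 Unequal Stratum Sizes

Let $F=G$ be uniform on $(0,1)$, with perfect ranking and $m=n=2$. The minimum and maximum of two independent uniform variables each have variance $1/18$, so all $\sigma_i^2$ and $\tau_r^2$ equal $1/18$.

Take $(k_1,k_2)=(t,3t)$ and $(l_1,l_2)=(2t,2t)$, and let $t\to\infty$. Since $l_1=l_2$, the choice of normalization mentioned in Section 2.3 is immaterial, and $\sum z_{rs}^2=q/n_y$. The stratum variance estimators are consistent by the proof of Lemma A2. Hence

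$$
\frac{r_{URSS}(\delta_0)}{\tilde r(\delta_0)}
=\frac{\hat v}{S_{10}^2/n_x+S_{01}^2/n_y}
\xrightarrow{p}
\frac{\frac14\left(1+\frac13+\frac12+\frac12\right)}{\frac14+\frac14}=\frac76 .
$$

By Theorem 2, $r_{URSS}(\delta_0)\,\ell_{URSS}(\delta_0)$ converges to $\frac76\chi^2_1$. Theorem 2 of [4] therefore fails as stated. The balanced theorem is unaffected.

## 4 Discussion

The proof in Appendix A needs only the law of large numbers, the Glivenko-Cantelli theorem, Lindeberg's central limit theorem and Slutsky's lemma. The moment calculations of [4] are replaced by one conditional variance bound. The existence, order and expansion of the multiplier are replaced by one explicit probability vector, which also shows that the EL constraints can be met.

The error in Lemma A1 is relative, so it is unchanged by multiplication with the scale factor. This is why the ratio of the sample sizes plays no role. By contrast, the rate $O_p(n_y^{-1/2})$ used for the multiplier in [4] in general requires $n_y/n_x$ to stay bounded, a restriction that the statement of the theorem does not make.

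## Appendix A: Proof of Theorems

**Lemma A1.** *For a nonzero $z\in\mathbb R^N$, put*

$$
D=\sum_a z_a,\qquad W=\sum_a z_a^2,\qquad Q=\frac{D^2}{W},\qquad \varepsilon=\frac{|D|\max_a|z_a|}{W}.
$$

*If $\varepsilon\le1/2$, then $|\ell(z)-Q|\le2\varepsilon Q$.*

*Proof.* Let $u_a=Dz_a/W$. Then $|u_a|\le\varepsilon$ and $\sum u_a=\sum u_a^2=Q$.

For any $p$ feasible in (3), the nonnegative numbers $Np_a(1+u_a)$ have average one, so their product is at most one. The particular vector $p_a=(1-u_a)/(N-Q)$ is positive and feasible, because $\sum(1-u_a)z_a=D-D=0$. These two facts give

$$
2\sum_a\log(1+u_a)\ \le\ \ell(z)\ \le\ -2\sum_a\log(1-u_a)+2N\log(1-Q/N).
$$

The last term is at most $-2Q$. Also, $|2\log(1+u)-2u+u^2|\le2|u|^3$ for $|u|\le1/2$, and $\sum|u_a|^3\le\varepsilon Q$. So the left side is at least $2Q-Q-2\varepsilon Q$, and the right side is at most $2Q+Q+2\varepsilon Q-2Q$. ∎

**Lemma A2.** *Assume (1) and $v>0$. As all stratum sizes tend to infinity, $\hat\delta\xrightarrow{p}\delta_0$ and*

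$$
(\hat\delta-\delta_0)/\sqrt{\hat v}\xrightarrow{d}N(0,1).
$$

*Proof.* Write $\|\cdot\|$ for the supremum norm. By (1) and the Glivenko-Cantelli theorem in each stratum, $\|\hat F-F\|$ and $\|\hat G-G\|$ tend to zero in probability.

*(i) The variance estimator.* The sample standard deviation is a seminorm of the data, so replacing $\hat F$ by $F$ changes $\hat\tau_r$ by at most $\sqrt2\,\|\hat F-F\|$. The law of large numbers then gives $\hat\tau_r\xrightarrow{p}\tau_r$.

If $\tau_r=0$, then $G_{[r]}$ is carried by a level set of $F$. This interval almost surely contains no $X_{[i]j}$, so $\hat F$ is also constant on it and $\hat\tau_r=0$.

The same statements hold for $\hat\sigma_i$. Thus $\hat v/v$ is a weighted average of those ratios $\hat\sigma_i^2/\sigma_i^2$ and $\hat\tau_r^2/\tau_r^2$ whose denominators are positive, and $\hat v/v\xrightarrow{p}1$.

*(ii) The linear term.* Integration by parts gives $\int(\hat F-F)\,dG=-\int G\,d(\hat F-F)$. Hence $\hat\delta-\delta_0=A+R$, where

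$$
A=\int F\,d(\hat G-G)-\int G\,d(\hat F-F),\qquad R=\int(\hat F-F)\,d(\hat G-G).
$$

By (1), for every fixed bounded measurable $f$,

$$
\int f\,d(\hat G-G)=\sum_{r,s}\frac{f(Y_{[r]s})-Ef(Y_{[r]s})}{nl_r}, \tag{A1}
$$

and similarly for $\hat F-F$. So $A$ is a sum of independent centered terms, and its variance is $v$.

The term from $Y_{[r]s}$ vanishes if $\tau_r=0$. Otherwise its absolute value is at most $1/(nl_r)\le\sqrt v/(\tau_r\sqrt{l_r})$. The terms from the $X_{[i]j}$ are bounded likewise. All terms are thus uniformly $o(\sqrt v)$, and Lindeberg's theorem gives $A/\sqrt v\xrightarrow{d}N(0,1)$.

*(iii) The remainder.* Condition on the non-diseased sample and apply (A1) with $f=\hat F-F$. By (i), $f$ is constant on each stratum with $\tau_r=0$. Taking the conditional variance and then its expectation gives

$$
\frac{ER^2}{v}\le\frac{E\|\hat F-F\|^2}{v}\sum_{r:\,\tau_r>0}\frac1{n^2l_r}
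\le E\|\hat F-F\|^2\sum_{r:\,\tau_r>0}\tau_r^{-2}\longrightarrow0,
$$

where the limit holds by bounded convergence.

Slutsky's lemma now gives the normal limit. Since $v\to0$, also $\hat\delta\xrightarrow{p}\delta_0$. ∎

**Proof of Theorem 1.** Condition (2) gives $v>0$ (Section 2.1), so Lemma A2 applies. For the vector (4), the definitions give

$$
D=\hat\delta-\delta_0,\qquad W=\frac{q}{nl},\qquad \varepsilon\le\frac{|D|}{q},\qquad \hat v=\frac{mk+nl}{mk\,nl}\,S^2 .
$$

In particular, $r_{BRSS}(\delta_0)=W/\hat v$.

The quantity $q$ is within $2\|\hat F-F\|$ of $\int(F-\delta_0)^2d\hat G$. This integral converges in probability to $\operatorname{Var}F(Y)>0$, by (1) and the law of large numbers. Since $D\xrightarrow{p}0$, it follows that $\varepsilon\xrightarrow{p}0$. By Lemma A1, with probability tending to one,

$$
\left|\frac{W}{\hat v}\,\ell(z)-\frac{D^2}{\hat v}\right|\le2\varepsilon\,\frac{D^2}{\hat v}. \tag{A2}
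$$

By Lemma A2, $D^2/\hat v\xrightarrow{d}\chi^2_1$. The right side of (A2) therefore tends to zero in probability, and the theorem follows. ∎

**Proof of Theorem 2.** Again $D=\hat\delta-\delta_0$, and $\tilde r(\delta_0)=W/\hat v$ by definition. Only the bound on $\varepsilon$ changes. A sum of squares is smallest about the sample mean, so for each $r$,

$$
W\ge\sum_s z_{rs}^2\ge\frac{(l_r-1)\hat\tau_r^2}{(nl_r)^2}\ge\frac{\hat\tau_r^2}{2n^2l_r}.
$$

Since $|z_{rs}|\le1/(nl_r)$, this gives $\varepsilon\le2n|D|/\min_r\hat\tau_r^2$. Each $\hat\tau_r$ converges in probability to $\tau_r>0$, so $\varepsilon\xrightarrow{p}0$. Inequality (A2) and Lemma A2 finish the proof as before. ∎
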